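# The Sample Complexity of Temporal Logic Planning with Unrestricted Feedback Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sampled disturbance trajectories are needed to plan for a finite-horizon temporal logic task when no policy class is prescribed. The policy must complete the task with probability $1-\epsilon$, at a cost no larger than the best worst-case cost of any causal policy. The dynamics are known and affine in state and input. Costs and predicates are polyhedral, with non-strict inequalities. Our main result concerns disturbances that enter affinely, are arbitrarily correlated in time, and have an unknown convex support. We show that $O(1/\epsilon)$ trajectories suffice, with a constant that does not depend on the distribution. This constant is doubly exponential in the horizon, and we prove that every method needs such growth on some tasks of polynomial size in fixed dimension. Without convexity, or without affine dependence, there are tasks for which no finite sample size suffices. If the stages are independent, both assumptions can be dropped and the worst-case sample size is singly exponential in the horizon.

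## 1 Introduction

Autonomous systems must carry out complex tasks in environments that are known only through recordings. Linear temporal logic (LTL) describes such tasks, and mixed-integer programming can plan for them [2, 3]. Under uncertainty a plan should be a feedback policy, so it must prescribe inputs for histories that were never recorded. This paper determines how many recordings that takes.

Sessa, Frick, Wood and Kamgarpour [1] pose robust LTL synthesis over all causal policies, with correlated disturbances of unknown distribution. Since the support is unknown and the policy space is infinite dimensional, they turn to approximations. They parametrize the policy, and show that the resulting scenario program has unbounded support dimension [1, Proposition 4.4]. They then freeze the binary variables on a partition. For affinely entering disturbances they also cover the samples by a polyhedron of prescribed complexity, following [6]. Each step can raise the cost or destroy feasibility. Whether the original problem can be solved from data is left open.

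The scenario approach bounds the risk of decisions that are determined by few samples [4, 5]. For multistage problems it has been combined with fixed decision rules [7]. The bounds of [8] avoid decision rules, but concern the first decision of a convex program with product support. Feasibility under independent stages is studied in [9] for structured constraints. For correlated stages there are asymptotic guarantees [10] and finite-sample guarantees under Lipschitz transition kernels [11]. We know of no distribution-free guarantee against all causal policies for correlated continuous disturbances.

We make four contributions. i) For affine tasks with convex support, $O(1/\epsilon)$ samples solve the problem of [1] with worst-case cost, with no loss in that cost (Theorem 4.2). ii) The constant is doubly exponential in the horizon $N$, and this is unavoidable (Theorem 5.3). iii) Neither assumption can be removed (Proposition 5.5). iv) For independent stages the growth is singly exponential (Theorems 4.4 and 5.4).

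The table gives the resulting worst-case sample sizes. It refers to fixed, sufficiently large dimensions, tasks of size polynomial in $N$, and fixed small violation and confidence parameters.

| Disturbances | Affine tasks | General tasks |
|---|---|---|
| independent stages | $2^{\Theta(N)}$ | $2^{\Theta(N)}$ |
| any correlation, convex support | $2^{2^{\Theta(N)}}$ | $\infty$ |
| unrestricted | $\infty$ | $\infty$ |

The main upper bound eliminates the moves of a game one at a time, as Fourier–Motzkin elimination does for robust linear programs [12]. Disjunctions require a topological argument in the spirit of the nerve theorem. Related results on covering by convex sets appear in [13, 14]. The probabilistic step is the stable compression argument of [15].

The lower bounds embed an interactive proof in the specification. They borrow random polynomial evaluation from [16], halving from [18], and integer encodings of polynomials from [19]. The power of additive verifiers over the reals was discovered in [17].

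**Notation.** We write $\mathbf 1[\cdot]$ for an indicator and $\operatorname{conv}$ for the convex hull. Inputs and disturbances have dimensions $n_u$ and $n_w$. We set $n=\max\{n_u,n_w\}$ and $D=(N+1)n_w$.

## 2 Problem formulation

As in [1], the system is
$$x_{k+1}=A(w_k)x_k+B(w_k)u_k+c(w_k),\qquad k=0,\dots,N-1,$$
with known initial state and known Borel coefficients. The sequence $\mathbf w=(w_0,\dots,w_N)\in\mathbb R^D$ has an unknown law $\mathbb P$ with support $\mathbf W$.

### 2.1 Temporal logic tasks

A *task* consists of the system, a bounded LTL formula $\varphi$ in positive normal form, compact polyhedral state and input constraints, and a cost. Atomic propositions have the form $P_i(w)x\le\rho_i(w)$. The cost is a maximum of finitely many functions that are affine in states and inputs. All coefficients are Borel functions of the disturbances.

We read negations with non-strict inequalities, as mixed-integer solvers do. Thus a negated proposition holds if one of its rows holds with $\ge$.

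A run *fails at level* $\tau$ if it violates $\varphi$, violates a constraint, or costs more than $\tau$. After eliminating the states and unrolling $\varphi$, failure means
$$f\big(\mathbf 1[g_1>0],\dots,\mathbf 1[g_r>0]\big)=1. \tag{1}$$
Here $f$ is a monotone Boolean function, and each $g_i(\mathbf u,\mathbf w,\tau)$ is affine in $(\mathbf u,\tau)$. We call $r$ the *size* of the task. The task is *affine* if each $g_i$ is jointly affine in $(\mathbf u,\mathbf w,\tau)$. This is the setting of [1, Section 4.2].

### 2.2 Policy synthesis from samples

Fix a full-dimensional simplex $\mathcal U$ containing all admissible inputs. A *causal policy* is any family of maps $u_k(w_0,\dots,w_k)\in\mathcal U$. For $C\subseteq\mathbb R^D$ let
$$J(C)=\inf\{\tau:\text{ some causal policy avoids failure at level }\tau\text{ on all of }C\}.$$
A finite infimum is attained. Indeed, the successful policies form nested closed sets in the product topology, which is compact. The optimal value of the robust problem [1, Problem (3)] with worst-case cost is $J(\mathbf W)$.

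A *method*, possibly randomized, maps $K$ i.i.d. samples of $\mathbf w$ to a level $\hat\tau$ and a Borel causal policy. Its *violation probability* $V$ is the probability that this policy fails at level $\hat\tau$ on a new realization.

**Definition 2.1.** A method is $(\epsilon,\beta)$-*valid* for a class of distributions if, for every member with $J(\mathbf W)<\infty$,
$$\mathbb P^K\big[\hat\tau\le J(\mathbf W)\text{ and }V\le\epsilon\big]\ge1-\beta .$$

The obvious approaches do not achieve this. Samples with distinct values of $w_0$ impose no causality constraint on each other. Their convex hull does, but it can miss almost all the probability, for example when most of the mass lies on a sphere. We must therefore enlarge the hull without increasing $J$.

**Example 2.2.** Take scalar variables, $N=1$, cost $|u_0-w_1|$ and inactive constraints. For a convex polygon, $J$ is half the length of its longest vertical chord. The polygon lies in a strip of that vertical width. This strip has only two facets, and its midline is an optimal policy.

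The next section finds such an enlargement for every affine task.

## 3 Reformulation as finitely many convex tests

In this section the task is affine. We allow unions of $L$ convex sets and put
$$s=r+L,\qquad q=(n+1)^{2N+1},\qquad m=q\,(4s)^q. \tag{2}$$

### 3.1 Encoding of the synthesis game

Fix $\tau$ and convex sets $C=(C_1,\dots,C_L)$ in $\mathbb R^D$. We write $J(C)$ for the value of their union.

Consider the game with moves $w_0,u_0,\dots,u_{N-1},w_N$. A *position* is an initial segment of moves. A complete position is *lost* if (1) holds and $\mathbf w\in\bigcup_l C_l$. A position before a disturbance is lost if some extension is lost. A position before an input is lost if all extensions by inputs in $\mathcal U$ are lost. By backward induction, the empty position is lost exactly when $J(C)>\tau$.

We define index sets $\mathcal T_j$, and for $t\in\mathcal T_j$ a set $O_t$ of positions of length $j$. In this definition the inputs of a position may be arbitrary real vectors. Start with $\mathcal T_{2N+1}=\{1,\dots,s\}$ and
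$$O_i=\{g_i>0\}\quad(i\le r),\qquad O_{r+l}=\{\mathbf w\in C_l\}\quad(l\le L).$$
A *range* for a disturbance is $\mathbb R^{n_w}$, and a range for an input is any nonempty face of $\mathcal U$. Let $\mathcal T_{j-1}$ consist of all tuples $t=(F;t_0,\dots,t_n)$, where $F$ is a range for move $j$ and $t_i\in\mathcal T_j$. Set
$$O_t=\{z:\ (z,y)\in O_{t_0}\cap\dots\cap O_{t_n}\text{ for some }y\in F\}.$$
By induction, every $O_t$ is convex, and it is open in the inputs when the disturbances are fixed.

An element $t\in\mathcal T_0$ is a *test*. It is *met* by $C$ at level $\tau$ if $O_t\ne\emptyset$. Since $|\mathcal T_{j-1}|\le(2|\mathcal T_j|)^{n+1}$, we have $4|\mathcal T_{j-1}|\le(4|\mathcal T_j|)^{n+1}$. Hence there are at most $(4s)^q$ tests.

The tests determine who wins.

**Proposition 3.1.** *Suppose that, at level $\tau$, every test met by $C$ is met by $C'$. If $J(C)>\tau$, then $J(C')>\tau$.*

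*Proof.* Let $O_t'$ be the sets defined by $C'$. For positions of length $j$, write $z\preceq z'$ if $z\in O_t$ implies $z'\in O'_t$ for all $t\in\mathcal T_j$. The empty positions are related by assumption. We show by backward induction that if $z\preceq z'$ and $z$ is lost for $C$, then $z'$ is lost for $C'$. For complete positions this follows from the monotonicity of $f$.

Let $z\preceq z'$ have length $j-1$, and let $F$ be a range for move $j$. Then
$$\text{for each }y\in F\text{ there is }y'\in F\text{ with }(z,y)\preceq(z',y'). \tag{3}$$
To see this, consider the convex sets $\{y'\in F:(z',y')\in O'_t\}$, for those $t$ with $(z,y)\in O_t$. Any $n+1$ of them intersect, because $z\in O_{(F;t_0,\dots,t_n)}$ and $z\preceq z'$. Helly's theorem gives a common point.

If move $j$ is a disturbance, apply (3) to a lost extension of $z$.

Now let move $j$ be an input, so that $(z,y)$ is lost for all $y\in\mathcal U$. Let $G_y$ be the set of $v$ such that $(z,v)$ lies in every $O_t$ that contains $(z,y)$. This is an open neighborhood of $y$. Triangulate $\mathcal U$ so finely that each simplex lies in some $G_y$.

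For each vertex $v$, apply (3) to the smallest face of $\mathcal U$ containing $v$. This gives a point $\psi(v)$ in that face with $(z,v)\preceq(z',\psi(v))$. Extend $\psi$ affinely on each simplex. The result is a continuous map that sends every face of $\mathcal U$ into itself. Such a map is onto, by a standard consequence of Brouwer's theorem.

Any $y'\in\mathcal U$ is therefore a convex combination of points $\psi(v)$, where all the vertices $v$ lie in one $G_y$. If $(z,y)\in O_t$, then each $(z,v)$ lies in $O_t$, so each $(z',\psi(v))$ lies in $O'_t$. By convexity, $(z',y')\in O'_t$. Thus $(z,y)\preceq(z',y')$, and $(z',y')$ is lost. As $y'$ was arbitrary, $z'$ is lost. ∎

### 3.2 Lossless polyhedral enlargement

A test $t$ is a tree with $q$ leaves. It is met if each internal node can be given a move from its range, so that the position along each root-to-leaf path lies in the set named at the leaf.

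Suppose that $e\le q$ leaves name disturbance sets, say $C_{l(1)},\dots,C_{l(e)}$. Consider all assignments of moves that satisfy the other leaves. Let $Z_t(\tau)\subseteq(\mathbb R^D)^e$ be the set of tuples of disturbance sequences that they produce at these $e$ leaves. This set does not depend on $C$, and
$$t\text{ is met}\iff Z_t(\tau)\cap\big(C_{l(1)}\times\dots\times C_{l(e)}\big)\neq\emptyset. \tag{4}$$
The assignments to disturbance nodes that can be completed by suitable inputs form an open convex set. Its linear image $Z_t(\tau)$ is therefore convex and relatively open.

Now let $C_l=\operatorname{conv}S_l$ for finite sets $S_l$. Take an unmet test for which $Z_t(\tau)$ and all the $S_{l(i)}$ are nonempty. Fix a point $z^\circ\in Z_t(\tau)$ by a semilinear rule that depends only on $t$ and $\tau$. Over affine functions $h_1,\dots,h_e$ on $\mathbb R^D$, solve
$$\begin{aligned}\min\ &\ \textstyle\sum_i\|h_i\|^2\\
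\text{s.t. }&\ \textstyle\sum_i h_i(z_i)\ge0\ \ \forall z\in Z_t(\tau),\qquad \sum_i h_i(z_i^\circ)=1,\\
&\ h_i(\mathbf w)\le0\ \ \forall\,\mathbf w\in S_{l(i)},\quad i=1,\dots,e,\end{aligned}\tag{5}$$
where $\|h_i\|$ is the Euclidean norm of the coefficients.

Set $Q_l=\emptyset$ if $S_l=\emptyset$. Otherwise, let $Q_l$ be the intersection of the halfspaces $\{h_i\le0\}$ with $l(i)=l$, taken over all these programs.

**Proposition 3.2.** *Each program (5) has a unique solution. The polyhedra $Q_l\supseteq S_l$ use at most $m$ inequalities in total. If $J(C)\le\tau$, then $J(Q)\le\tau$.*

*Proof.* If a nonempty polyhedron misses the relative interior of a nonempty convex set, the two can be separated by a hyperplane that does not contain the latter [20, Theorem 20.2]. By (4), there is thus an affine function $h(z)=h_0+\sum_i\ell_i(z_i)$ that is nonpositive on $\prod_i C_{l(i)}$, and nonnegative and not identically zero on $Z_t(\tau)$. By relative openness, $h>0$ on $Z_t(\tau)$.

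Put $h_i=\ell_i-\max_{S_{l(i)}}\ell_i$. Then $\sum_i h_i\ge h$, so rescaling gives a feasible point of (5). The feasible set is closed and convex, so it has a unique point of least norm. Each test contributes at most $q$ inequalities.

For the solution, $\sum_i h_i$ is again positive on $Z_t(\tau)$, and it is nonpositive on $\prod_i Q_{l(i)}$. Hence $Q$ does not meet $t$. The remaining unmet tests have an empty $Z_t(\tau)$ or an empty $Q_{l(i)}$, so they also stay unmet. Every test met by $Q$ is therefore met by $C$, and Proposition 3.1 applies. ∎

## 4 Generalization guarantees from samples

### 4.1 Correlated disturbances with convex support

Let $\mathbf D_1,\dots,\mathbf D_L$ be a known Borel partition of $\mathbb R^D$. We call $\mathbb P$ *cellwise convex* if it is concentrated on a union of unknown convex sets $\mathbf W_l\subseteq\mathbf W\cap\mathbf D_l$. Every law with convex support is cellwise convex with $L=1$. Larger $L$ allows several modes, such as the left and right lane changes in [1, Section 5.2].

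> **Algorithm 1.** Synthesis for affine tasks
>
> **Require:** a sample $S$
> 1. Set $S_l=S\cap\mathbf D_l$ and $C_l=\operatorname{conv}S_l$.
> 2. Compute $\hat\tau=J(C)$. Stop if it is $+\infty$.
> 3. Compute $Q_1,\dots,Q_L$ from (5) at level $\hat\tau$.
> 4. Return $\hat\tau$ and a causal policy that avoids failure at this level on $\bigcup_lQ_l$.

The policy exists by Proposition 3.2. Steps 2 and 4 involve only linear inequalities. They can be carried out by Fourier–Motzkin elimination and back-substitution, which gives a piecewise-affine policy.

The program in [1, Proposition 4.4] imposes the task only at the samples, and it can depend on all of them. Algorithm 1 depends on a bounded number.

**Lemma 4.1.** *Let $\kappa=3(D+1)m$. If $\hat\tau<\infty$, there is $T\subseteq S$ with $|T|\le\kappa$ such that every $S'$ with $T\subseteq S'\subseteq S$ gives the same $\hat\tau$ and the same $Q_l$.*

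*Proof.* By (4) and Carathéodory's theorem, a met test is already met by the cellwise hulls of at most $(D+1)q$ samples. For $\tau<\hat\tau$, collect such samples for all tests met at level $\tau$. This gives a set $T_\tau$ of at most $(D+1)m$ samples. By Proposition 3.1, its hulls have value greater than $\tau$. Since $S$ is finite, one set $T^-$ occurs for values of $\tau$ arbitrarily close to $\hat\tau$. Its hulls have value $\hat\tau$.

Next, the solution of a program (5) is determined by at most $(D+1)q$ samples. Indeed, each sample defines a convex set of coefficient vectors, in dimension at most $(D+1)q$. One further convex set consists of the vectors that satisfy the first line of constraints and have objective below the optimum. All these sets have empty intersection, while the sample sets alone do not. Helly's theorem gives at most $(D+1)q$ samples that force the same optimal value. By uniqueness, they force the same solution.

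Let $T$ consist of $T^-$, one point of each nonempty $S_l$, witnesses for the tests met at level $\hat\tau$, and the samples that determine the programs (5). Then $|T|\le L+2(D+1)m\le\kappa$. Every intermediate $S'$ has the same value, nonempty cells, met tests and solutions. ∎

This yields our main guarantee.

**Theorem 4.2.** *Consider an affine task, let $\epsilon,\beta\in(0,1)$, and let $m$ be as in (2). If*
$$K\ \ge\ \frac{15(D+1)m+2\ln(1/\beta)}{\epsilon},$$
*then Algorithm 1 is $(\epsilon,\beta)$-valid for all cellwise convex distributions. For an arbitrary distribution, it still satisfies $\mathbb P^K[\hat\tau<\infty\text{ and }V>\epsilon]\le\beta$.*

*Proof.* In the cellwise convex case, $\bigcup_lC_l\subseteq\mathbf W$ almost surely, so $\hat\tau\le J(\mathbf W)$. It remains to prove the last assertion, for which we follow [15].

Split the sample indices into $2\kappa$ blocks of size at least $\lfloor K/(2\kappa)\rfloor$. If $\hat\tau<\infty$, Lemma 4.1 shows that some $\kappa$ blocks produce the same region $\bigcup_lQ_l$ as the whole sample. This region contains every sample. If $V>\epsilon$, it has probability less than $1-\epsilon$.

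For a fixed choice of $\kappa$ blocks, the region they produce is independent of the other samples, of which there are at least $K/2-\kappa$. A union bound over the choices bounds the probability in question by
$$4^\kappa\exp\big(-\epsilon(K/2-\kappa)\big)\le\beta.\qquad∎$$

Unknown modes and outliers can be handled at a slower rate.

**Corollary 4.3.** *Consider an affine task, a level $\tau$ and any distribution. Let $\eta$ be the infimum of $\mathbb P[\mathbf w\notin C]$ over unions $C$ of $L$ convex Borel sets with $J(C)\le\tau$. A policy with $V\le\eta+\epsilon$ at level $\tau$ can be found, with confidence $1-\beta$, from*
$$O\big((DLm\ln(Lm)+\ln(2/\beta))/\epsilon^2\big)$$
*samples.*

*Proof.* Consider unions of $L$ polyhedra, with at most $m$ inequalities each, whose value is at most $\tau$. Choose one that contains the most samples. This class has VC dimension $O(DLm\ln(Lm))$ [21]. With confidence $1-\beta/2$, its empirical probabilities are therefore uniformly accurate to $\epsilon/2$.

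Fix a set $C$ within $\epsilon/4$ of the infimum. By Hoeffding's inequality, with confidence $1-\beta/2$ it misses at most a fraction $\eta+\epsilon/2$ of the samples. By Proposition 3.2, some member of the class contains all the samples in $C$. The chosen member does at least as well. ∎

### 4.2 Independent stages

Under independence the task need not be affine, and the support need not be convex.

**Theorem 4.4.** *For every task there is a method that is $(\epsilon,\beta)$-valid for all distributions with independent $w_0,\dots,w_N$, and that uses*
$$K=O\Big(\frac{N^3(n+1)^{N+2}}{\epsilon}\ln\frac{2r}{\epsilon\beta}\Big)$$
*samples.*

*Proof.* Let $S^k$ be the set of sampled values of $w_k$, and put $\hat\tau=J(S^0\times\dots\times S^N)$. Since $\mathbf W$ is a product, $\hat\tau\le J(\mathbf W)$ almost surely. Call a position *good* at level $\tau$ if failure can be avoided from it whenever the later disturbances come from the sets $S^k$. The policy keeps the position good at level $\hat\tau$ for as long as it can. It fails only if some new disturbance turns a good position into a bad one.

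Fix $w_0,\dots,w_k$ and $S^{k+1},\dots,S^N$. Whether the position ending in $w_k$ is good depends on the signs of some number $r_k$ of affine functions of $\xi=(u_0,\dots,u_{k-1},\tau)$. We can take
$$r_N=r,\qquad r_k=(Kr_{k+1}+n+1)^{n+1}.$$
To see this, eliminate $u_k$ from each sign condition. By Motzkin's transposition theorem, one needs only the combinations of minimal subfamilies whose $u_k$-coefficients are linearly dependent. Such a subfamily has at most $n+1$ members and determines its combination up to scale.

With $\bar K=(n+2)K$, the recursion gives $\bar K^2r_k\le(\bar K^2r)^{(n+1)^N}$. Let $E_\xi$ be the set of values $w_k$ that give a bad position. On $\mathbb R^\nu$, any $h$ affine functions have at most $(2h+1)^\nu$ sign patterns. So the sets $E_\xi$ have at most
$$\Pi=(\bar K^2r)^{(Nn+1)(n+1)^N}$$
traces on $2K$ points.

Put $\epsilon'=\epsilon/(2N+2)$. Let $\mathcal B_k$ be the event that some $E_\xi$ misses $S^k$ and has probability above $\epsilon'$. It depends on the data and on the new values $w_0,\dots,w_{k-1}$. Condition on these values and on $S^{k+1},\dots,S^N$. For $K\ge8/\epsilon'$, the double sampling bound [21] shows that $\mathcal B_k$ has probability at most $\delta=2\Pi\,2^{-\epsilon'K/2}$.

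If the position before $w_k$ is good, its set $E_\xi$ misses $S^k$. Hence
$$V\le\epsilon/2+\sum_k\Pr[\mathcal B_k\mid\text{data}].$$
By Markov's inequality, $V>\epsilon$ has probability at most $\delta/\epsilon'$. This is at most $\beta$ for the stated $K$. ∎

## 5 Lower bounds

All our hard tasks have zero cost. Each one forces the controller to know many hidden bits. We first adapt the standard argument of [22].

Let $\epsilon\le1/16$, $\sigma\in\{0,1\}^M$ and $\sigma_0=0$. Let an index $I$ equal each of $1,\dots,M$ with probability $16\epsilon/M$, and $0$ otherwise. Define $\mathbb P_\sigma$ by drawing $\mathbf w$ from a law that depends only on $(I,\sigma_I)$.

**Lemma 5.1.** *Suppose that, for each policy and each $i\ge1$, some value of $\sigma_i$ makes the policy violate $\varphi$ with probability at least $1/2$ given $I=i$. If $K\le M/(32\epsilon)$, then for every method there is a $\sigma$ for which $V>\epsilon$ with probability greater than $1/8$. This remains true if each $\mathbb P_\sigma$ is mixed with a sufficiently small multiple of another distribution.*

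*Proof.* Draw $\sigma$ uniformly. Let $Y$ be the fraction of indices $i\ge1$ at which the output policy has conditional violation probability at least $1/2$. Each such index is absent from the sample with probability at least $1/2$. In that case its bit is independent of the output. Thus $\mathbb EY\ge1/4$, so $Y>1/8$ with probability at least $1/7$. Moreover, $V\ge8\epsilon Y$.

Mixing with weight $\delta$ changes the first probability by at most $K\delta$, and multiplies the bound on $V$ by $1-\delta$. Since $Y$ takes finitely many values, the conclusion survives for small $\delta$. ∎

### 5.1 A specification that checks arithmetic

We construct a short formula that uses random disturbances to check products of numbers with exponentially many digits. Fix integers $d\ge2$ and $H\ge1$, and put
$$R=8dH,\qquad\Lambda=R!,\qquad\theta_k=2^{-d^{H-k}}\quad(k=0,\dots,H).$$
Thus $\theta_k=\theta_{k+1}^d$ and $\theta_H=1/2$. A *claim* is a tuple $(a,p,b,c)$ of real numbers. It is *$k$-true* if
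$$p=a^2,\qquad c=\theta_kb,\qquad\Lambda^{H-k}a\in\theta_k\mathbb Z.$$

In round $k=0,\dots,H-1$, the input contains a claim $\Gamma_k=(a,p,b,c)$. It also contains polynomials $\tilde a,\tilde p,\tilde b,\tilde c$ of degrees at most $d-1$, $2d-2$, $4d-4$ and $4d-4$. This makes $11d-3$ numbers. The *check* succeeds if the following three conditions hold.

1. **Wiring.** Horner's rule evaluates $\tilde a(X)$, $\tilde p(X)$ and $bX^d$ with $4d-3$ multiplications by $X$ in total. Number them from $0$, and replace the result of multiplication $i$ by the coefficient $\tilde c_i$. We require its operand to equal $\tilde b_i$, and the three outputs to equal $a$, $p$ and $c$. These are linear equations in the input.
2. **Challenge.** The next disturbance contains a number $\chi\in[0,R-1]$. For some $j\in\{0,\dots,R-1\}$ with $|\chi-j|\le1/2$, we require $\Gamma_{k+1}=(\tilde a(j),\tilde p(j),\tilde b(j),\tilde c(j))$.
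3. **End.** The claim $\Gamma_H$ is not an input and is defined by condition 2. It must satisfy $c=b/2$ and $(a,p)=(i/2,i^2/4)$ for some $i\in\{0,\dots,2R^d\}$.

**Lemma 5.2.**

*(i) Let $\Gamma_0=(a,a^2,1,\theta_0)$ with $a\in[0,1]\cap\theta_0\mathbb Z$. Then a causal rule with inputs in $[0,R^{4dH}]$ makes the check succeed for all challenges.*

*(ii) Suppose that $\Gamma_0$ is not $0$-true, and that the challenges are independent and uniform on $\{0,\dots,R-1\}$. Then every causal rule succeeds with probability at most $1/2$.*

*Proof.* See Appendix A.

In the next two theorems the system is the shift register $x_{k+1}=(u_k,u_{k-1},w_k)$. States and inputs are constrained to boxes of radius $R^{4dH}$. The conditions above then form an LTL formula with affine predicates and only the operators *and*, *or* and *next*. Its size is $O(R^{d+1})$, and its coefficients have $O(dH\log R)$ bits. For fixed $d$, the whole task has a description of length polynomial in the horizon.

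### 5.2 Convex support

**Theorem 5.3.** *Let $d\ge2$, $N\ge3$ and $\epsilon\le1/16$. There is an affine task with $n_w=2$, $n_u\le11d$ and $r=O((8dN)^{d+1})$ on which every method that is $(\epsilon,1/8)$-valid for distributions with convex support needs*
$$K\ \ge\ \frac1{32\epsilon}\Big\lfloor\frac{2^{d^N/2}}6\Big\rfloor .$$

*Proof.* Take $H=N$ and $M=\lfloor\theta_0^{-1/2}/6\rfloor$. Write $w_0=(\alpha,\zeta)$, $w_1=(\chi_1,\lambda)$, and $w_k=(\chi_k,0)$ for $k\ge2$. The input $u_0$ has one extra coordinate $v$, which is a guess of $\lambda$. The specification requires either $|v-\lambda|\le1/3$, or a successful check whose first claim satisfies
$$b=1,\qquad|a-\alpha|\le c,\qquad p\le\zeta-3c. \tag{6}$$
So the controller must guess $\lambda$ or prove that $w_0$ lies above the parabola $\zeta=\alpha^2$.

Let $\mathbf W_\sigma$ be the polytope given by $\chi_k\in[0,R-1]$ and
$$(\alpha,\zeta,\lambda)\in\operatorname{conv}\{(i/M,\ i^2/M^2,\ \sigma_i):\ i=0,\dots,M\}.$$

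*The task is feasible on $\mathbf W_\sigma$.* If $\zeta-\alpha^2\ge3\theta_0$, take $a=\theta_0\lfloor\alpha/\theta_0\rfloor$. The claim $(a,a^2,1,\theta_0)$ satisfies (6), and Lemma 5.2(i) applies.

Otherwise let $i/M$ be a grid point nearest to $\alpha$, and guess $v=\sigma_i$. In any convex combination representing $(\alpha,\zeta,\lambda)$, the grid points have mean $\alpha$ and variance $\zeta-\alpha^2$. All points other than $i/M$ are at distance at least $1/(2M)$ from $\alpha$. Their total weight is therefore at most
$$4M^2(\zeta-\alpha^2). \tag{7}$$
This is at most $12M^2\theta_0\le1/3$, so $|v-\lambda|\le1/3$.

*The bits must be learned.* Under $\mathbb P_\sigma$, let $(\alpha,\zeta,\lambda)=(I/M,I^2/M^2,\sigma_I)$, with independent uniform integer challenges. A $0$-true claim satisfying (6) would have $c=\theta_0$, and hence
$$p=a^2\ge\alpha^2-2\theta_0>\zeta-3c,$$
a contradiction. By Lemma 5.2(ii), the second alternative of the specification holds with conditional probability at most $1/2$. Given $I=i$, the guess $v$ is fixed before $\lambda$ appears, so it is wrong for one value of $\sigma_i$.

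Now apply Lemma 5.1, mixing in the uniform law on $\mathbf W_\sigma$ so that the support is exactly this polytope. ∎

### 5.3 Independent stages

Here the controller must store all the hidden bits in its first input.

**Theorem 5.4.** *Let $d,N\ge2$ and $\epsilon\le1/16$. There is an affine task with $n_w=3$, $n_u\le22d$ and $r=O((8dN)^{d+1})$ on which every method that is $(\epsilon,1/8)$-valid for independent stages needs*
$$K\ \ge\ \frac1{32\epsilon}\Big\lfloor\frac{d^{N-3}}{64N^3}\Big\rfloor .$$

*Proof.* Put $H=N-1$, $G=2^{HR^2}$, $\mu_i=G^{-i}$ and $M=\lfloor d^H/(HR^2)\rfloor$. This $M$ is at least the integer in the statement, and we may assume $M\ge1$. Note that $G\ge2\Lambda^H$, and that $\mu_i\in\theta_0\mathbb Z$ for $i\le M$.

Let $w_0=0$ and let $u_0$ contain a number $v$. Write $w_1=(\mu,\lambda^-,\lambda^+)$. From $u_1$ onward, run two checks with the same challenges. Let their first claims begin with $(a,p)$ and $(a',p')$. The specification requires both checks to succeed, together with
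$$a'=\pm(a-\mu),\qquad\lambda^-\le v-(p-p')/2\le\lambda^+.$$

Given $I=i$, set $\mu=\mu_i$ and $\lambda^\pm=\mu_i^2/2+\theta_0\mu_{i+1}(\sigma_i\pm1/3)$. The challenges are independent uniform integers, so all stages are independent. If both claims are $0$-true and $a'=\pm(a-\mu)$, the two-sided inequality becomes
$$|v-a\mu_i-\sigma_i\theta_0\mu_{i+1}|\le\theta_0\mu_{i+1}/3. \tag{8}$$

*The task is feasible.* Choose $v=\theta_0\sum_{j=0}^M\sigma_j\mu_{j+1}$. On seeing $\mu_i$, take $a=\theta_0\sum_{j<i}\sigma_jG^{i-j-1}$ and $a'=|a-\mu_i|$. Both lie in $[0,1]\cap\theta_0\mathbb Z$, so Lemma 5.2(i) applies. The left side of (8) is at most $\theta_0\mu_{i+1}/(G-1)$.

*The bits must be learned.* Fix $v$ and $i$. Suppose that (8) had solutions $a\in\theta_0\Lambda^{-H}\mathbb Z$ for both values of $\sigma_i$. Subtracting and dividing by $\theta_0\mu_i$ would give an element of $\Lambda^{-H}\mathbb Z$ in $[1/(3G),5/(3G)]$. This is impossible, since $G\ge2\Lambda^H$.

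For one value of $\sigma_i$, success thus requires a first claim that is not $0$-true. Lemmas 5.2(ii) and 5.1 finish the proof. ∎

Taking $d=2$ gives the lower bounds for the finite entries of the table in Section 1, with $r=O(N^3)$.

### 5.4 Necessity of the assumptions

**Proposition 5.5.** *Let $\epsilon\le1/16$. In each of the following cases there is a task with $N=1$ for which no method is $(\epsilon,1/8)$-valid, whatever the sample size:*

*(i) the task is affine and the distribution is unrestricted;*

*(ii) the support is convex and the task has one predicate that is quadratic in $w$.*

*Proof.* Take $x_1=u_0\in[0,1]$. For (i), require $|x_1-w_1|\le1/3$ and let $\mathbf w=(I/M,\sigma_I)$. The task is feasible, and Lemma 5.1 applies for every $M$.

For (ii), let $w_0=(\alpha,\zeta,0)$ and $w_1=(\alpha,\zeta,\lambda)$, and require $|x_1-\lambda|\le\zeta-\alpha^2$. Let $(\alpha,\zeta,\lambda)$ range over the convex hull of the points $(i/M,\ i^2/M^2,\ \sigma_i/(4M^2))$. By (7), the choice $u_0=\sigma_i/(4M^2)$, with $i/M$ nearest to $\alpha$, is always feasible. At these points themselves, $u_0$ must equal $\lambda$. Let $\mathbb P_\sigma$ select the point with index $I$, and mix in the uniform law on the hull. Lemma 5.1 again applies for every $M$. ∎

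## 6 Conclusions

For affine tasks with convex disturbance support, robust temporal logic synthesis can be solved from $O(1/\epsilon)$ samples without restricting the policy or raising the worst-case cost. In the worst case, the sample size grows doubly exponentially with the horizon. With independent stages it grows singly exponentially. A distribution-free guarantee that is polynomial in the horizon for all such tasks must therefore weaken the comparison with all causal policies, as the parametrization in [1] does.

These results concern information, and Algorithm 1 is not computationally efficient. The upper bounds do not cover expected costs. The hard instances use very fine scales, so they do not settle the sample complexity of tasks with a prescribed robustness margin.

## A Proof of Lemma 5.2

In round $k$, write $\theta=\theta_{k+1}$, and note that $1/\theta$ is an integer. If $\tilde c=\theta\tilde b$, the wiring equations imply
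$$\tilde a(\theta)=a,\qquad\tilde p(\theta)=p,\qquad\theta^db=c. \tag{9}$$
Conversely, if (9) holds, the actual operands and results of Horner's rule at $\theta$ satisfy the wiring equations, with $\tilde c=\theta\tilde b$.

*(i)* We maintain $p=a^2$, $c=\theta_kb$, $a\in\theta_k\mathbb Z$ and $0\le a\le1+kR^{d-1}$.

Expand $a=\sum_{i=1}^de_i\theta^i$ with integers $e_i\ge0$, where $e_i<1/\theta$ for $i\ge2$. Put $\tilde a(X)=\sum_ie_i\theta X^{i-1}$ and $\tilde p=\tilde a^2$. Then (9) holds, and we choose $\tilde b,\tilde c$ as above. For every challenge, $\tilde a(j)\in\theta\mathbb Z$ and
$$0\le\tilde a(j)\le a+\sum_{i=1}^{d-1}(R-1)^i\le a+R^{d-1}.$$
So the invariant persists. At the end, $a\le1+HR^{d-1}\le R^d$ and condition 3 holds.

All inputs are nonnegative. The coefficients of $\tilde a$ sum to at most $2R^d$, and those of $\tilde p$ to at most $R^{4d}$. Hence all inputs of a round are at most $\max\{b,R^{4d}\}$. The next value of $b$ exceeds this bound by a factor of at most $R^{4d}$. The bound $R^{4dH}$ follows.

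*(ii)* Suppose that $\Gamma_k$ is not $k$-true and that the wiring equations hold. We count the challenges $j$ for which $\Gamma_{k+1}$ is $(k+1)$-true.

If $\tilde c\ne\theta\tilde b$ or $\tilde p\ne\tilde a^2$, every such $j$ is a root of a nonzero polynomial of degree at most $4d-4$.

Otherwise (9) gives $p=a^2$ and $c=\theta_kb$, so $\Lambda^{H-k}a\notin\theta^d\mathbb Z$. Suppose that $\Lambda^{H-k-1}\tilde a(j)\in\theta\mathbb Z$ for $d$ distinct challenges. The Lagrange denominator at $j$ divides $j!\,(R-1-j)!$, and hence divides $\Lambda$. By interpolation, all coefficients of $\Lambda^{H-k}\tilde a$ lie in $\theta\mathbb Z$. Evaluating at $\theta$ gives $\Lambda^{H-k}a\in\theta^d\mathbb Z$, a contradiction.

In every case fewer than $4d$ challenges turn an untrue claim into a true one. Condition 3 requires $\Gamma_H$ to be $H$-true. The probability of success is therefore at most $4dH/R=1/2$. ∎

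## References

[1] P. G. Sessa, D. Frick, T. A. Wood, M. Kamgarpour. From uncertainty data to robust policies for temporal logic planning. *HSCC*, 2018.

[2] S. Karaman, R. G. Sanfelice, E. Frazzoli. Optimal control of mixed logical dynamical systems with linear temporal logic specifications. *CDC*, 2008.

[3] E. M. Wolff, U. Topcu, R. M. Murray. Optimization-based trajectory generation with linear temporal logic specifications. *ICRA*, 2014.

[4] M. C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 2008.

[5] G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

[6] K. Margellos, P. Goulart, J. Lygeros. On the road between robust optimization and the scenario approach for chance constrained optimization problems. *IEEE Trans. Autom. Control*, 2014.

[7] P. Vayanos, D. Kuhn, B. Rustem. A constraint sampling approach for multi-stage robust optimization. *Automatica*, 2012.

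[8] F. Maggioni, M. Bertocchi, F. Dabbene, R. Tempo. Sampling methods for multistage robust convex optimization problems. arXiv:1611.00980.

[9] R. P. Liu. On feasibility of sample average approximation solutions. arXiv:1904.00137.

[10] D. Bertsimas, S. Shtern, B. Sturt. A data-driven approach to multistage stochastic linear optimization. *Management Science*, 2023.

[11] R. Gao, R. Arora, Y. Huang. Data-driven multistage distributionally robust linear optimization with nested distance. arXiv:2407.16346.

[12] J. Zhen, D. den Hertog, M. Sim. Adjustable robust optimization via Fourier–Motzkin elimination. *Operations Research*, 2018.

[13] S. Kedad-Sidhoum, A. Medvedev, F. Meunier. Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability. arXiv:2305.05399.

[14] J. Lawrence, W. Morris. Finite sets as complements of finite unions of convex sets. *Discrete Comput. Geom.*, 2009.

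[15] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[16] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

[17] S. Ivanov, M. de Rougemont. Interactive protocols over the reals. *Computational Complexity*, 1999.

[18] K. Pietrzak. Simple verifiable delay functions. *ITCS*, 2019.

[19] B. Bünz, B. Fisch, A. Szepieniec. Transparent SNARKs from DARK compilers. *EUROCRYPT*, 2020.

[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[22] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
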